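\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\xq}{x_{\mathsf q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Deep Linear Self-Attention Cannot Learn Least Squares\\
When the Query Attends to Itself}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Frei and Bartlett showed that one trained linear self-attention layer learns linear models in-context, up to an error that decays with the prompt length. Deeper networks are commonly understood to remove this error by approximating ordinary least squares. That understanding rests on models in which the query token is masked out of the keys and values. The layer of Zhang, Frei and Bartlett has no mask, and at depth one this does not affect the optimum.

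We show that without the mask no depth, width or number of heads suffices to approximate least squares, and we find the best achievable risk with its sharp constant. Consider $N\ge d\ge2$ noiseless examples with covariates drawn from $\mathsf N(0,\Lambda)$, so that least squares is exact. For $\Lambda$ of bounded condition number, the optimal risk is asymptotic to $2(d-1)\tr(\Lambda)/(N(N-d))$ when $N-d\gg\sqrt N$. In this range every near-optimal network computes one explicit predictor, a variant of the generalized cross-validation formula. For $N-d$ of order $\sqrt d$ we obtain the full scaling function. In particular, for $\Lambda=I_d$ and $N=d$ the optimal risk is asymptotic to $\frac43\sqrt{2d/\pi}$.
\end{abstract}

\section{Introduction}

Transformers trained on random regression problems can solve a new problem from the examples in their prompt, with predictions close to those of ordinary least squares \cite{GTLV22}. Zhang, Frei and Bartlett \cite{ZFB24} proved a form of this statement for the linear self-attention (LSA) layer
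\begin{equation}\label{eq:layer}
E\;\longmapsto\;E+\frac1N W^{PV}EE^\top W^{KQ}E,\qquad
E=\begin{pmatrix}x_1&\cdots&x_N&\xq\\ y_1&\cdots&y_N&0\end{pmatrix}.
\end{equation}
They showed that gradient flow finds a global minimum of the population loss, at which the layer takes one step of preconditioned gradient descent. The risk of this step is of order $1/N$, whereas least squares has risk zero once $N\ge d$.

It is natural to expect that stacking the layer closes this gap, and many results on deep linear attention point that way \cite{ACDS23,VOSG24,GSRJK24a,GSRJK24b,BLP25}. These results concern a slightly different layer, in which the query column is removed from $EE^\top$. At depth one the two layers have the same optimal predictor, so the mask looks like a matter of convention. We ask what the layer \eqref{eq:layer}, as written, can learn when it is stacked. Our contributions are as follows.
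\begin{itemize}
\item For every $N\ge d\ge2$, the risk of unmasked LSA networks is bounded away from zero, uniformly over depth, width, heads and weights. With the mask, the infimum is zero.
\item We determine the optimal risk up to a factor $1+o(1)$ as $N\to\infty$, uniformly over $2\le d\le N$ and over covariances of bounded condition number. The answer changes form in a window $N-d\asymp\sqrt d$.
\item Above this window we identify the algorithm that near-optimal networks implement. They fit the query as if its label were zero, and then undo its influence with an averaged leverage, as in generalized cross-validation.
\item In fixed dimension, depth saturates. Two layers attain the optimal rate $N^{-2}$, and three single-head layers come within a factor $(d+2)/(d-1)$ of every network. By contrast, $L$ masked layers have risk $O(N^{-L})$.
\end{itemize}

\section{Additional Related Work}

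Von Oswald et al.\ \cite{vO23} constructed LSA layers that perform gradient steps. Ahn et al.\ \cite{ACDS23} and Mahankali et al.\ \cite{MHM24} identified the optimal single layer when the query does not attend to itself. The unmasked layer is analyzed at depth one in \cite{ZFB24} and in later work such as \cite{LLZMP24}.

For deep masked networks, Vladymyrov et al.\ \cite{VOSG24} showed that every layer maintains a linear model. The first step of our Lemma~\ref{lem:class} is the unmasked form of that observation. Fu et al.\ \cite{FCJS24} constructed transformers that run Newton's iteration. Gatmiry et al.\ proved convergence of training for looped networks \cite{GSRJK24a} and gave matching bounds on the depth needed for a given range of spectra \cite{GSRJK24b}. Bordelon et al.\ \cite{BLP25} found that, for isotropic data and $N/d\to\alpha$, the normalized loss of a masked model at infinite depth is $(1-\alpha)_+$. Ding et al.\ \cite{DLWGS24} showed that a causal mask stops the gradient descent construction from converging to least squares. Our obstruction comes from the absence of a mask, and it applies to all weights.

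The lower bounds for in-context linear regression in \cite{ZFB24,ZWB24} concern one layer, and those in \cite{GSRJK24b} disappear as the depth grows. Error floors for linear attention have also been studied for autoregressive forecasting \cite{ZWGZ25} and for tasks that require selecting context tokens \cite{PLLG26}. We know of no earlier lower bound that holds at every depth for the standard noiseless regression model.

Our proofs borrow two classical ideas. Golub, Heath and Wahba \cite{GHW79} obtained generalized cross-validation as a rotation-invariant form of leave-one-out prediction; here the architecture imposes that invariance. Our lower bounds use a second-order integration by parts, in the spirit of the Bhattacharyya and van Trees inequalities \cite{Bha46,GL95}.

\section{Preliminaries}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Throughout, $N\ge d$, $n=N+1$ and $\Delta=N-d$.

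\subsection{In-context linear regression}

We use the data model of \cite{ZFB24}. The covariates $x_1,\dots,x_N,\xq$ are i.i.d.\ $\mathsf N(0,\Lambda)$, where $\Lambda\succ0$ has condition number at most $\kappa$. The task vector $w\sim\mathsf N(0,I_d)$ is independent of them. The labels are $y_i=\ip w{x_i}$, and the target is $\eta=\ip w\xq$.

Let $X\in\R^{d\times n}$ be the first $d$ rows of $E$, and let $y^\top$ be its last row. The Gram matrix is
\[
G=EE^\top=\begin{pmatrix}A&b\\ b^\top&c\end{pmatrix},\qquad
A=XX^\top,\quad b=Aw-\eta\xq,\quad c=\ip bw=w^\top Aw-\eta^2 .
\]
For $t\ge0$ put
\[
\hat w_t=(A+tI)^{-1}b,\qquad r_t=|y-X^\top\hat w_t|^2 .
\]
These are the ridge estimate and its residual sum of squares when the query is counted as an example with label zero. Both are functions of $G$.

\subsection{Deep linear self-attention networks}

An \emph{LSA network} of depth $L$ and width $m$ computes
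\begin{equation}\label{eq:net}
Z_0=W^{\rm in}E\in\R^{m\times n},\qquad
Z_{\ell+1}=Z_\ell+\frac1N\sum_hW^{PV}_{\ell,h}Z_\ell Z_\ell^\top W^{KQ}_{\ell,h}Z_\ell ,
\end{equation}
where $h$ ranges over finitely many heads. Its prediction $\hat y$ is a linear functional of the last column of $Z_L$. Taking $W^{\rm in}=I_{d+1}$ and one head gives a stack of the layers \eqref{eq:layer}. In a \emph{masked} network, $Z_\ell Z_\ell^\top$ is replaced by $Z_\ell\diag(I_N,0)Z_\ell^\top$. Networks are unmasked unless we say otherwise.

\subsection{Training objective}

The risk of a predictor is $R(\hat y)=\E(\hat y-\eta)^2$, which is twice the population loss of \cite{ZFB24}. We study
\[
R^*=\inf\{R(\hat y):\ \hat y\text{ is the prediction of an LSA network}\}.
\]
The infimum runs over all depths, widths, numbers of heads and weights, and these may depend on $N$, $d$ and $\Lambda$. A lower bound on $R^*$ therefore applies to the output of any training procedure.

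\section{Main results}

Section~\ref{sec:floor} shows that $R^*$ is positive. Section~\ref{sec:long} evaluates it for long prompts and describes the networks that approach it. Section~\ref{sec:crit} gives a formula that covers all $N\ge d$.

\subsection{An error floor at every depth}\label{sec:floor}

\begin{theorem}[The mask is necessary]\label{thm:floor}
If $N\ge d\ge2$, then $R^*>0$. If $d=1$, then $R^*=0$. For masked networks, the infimum of the risk is zero for all $N\ge d\ge1$.
\end{theorem}

The proof is in Appendix~\ref{app:floor}. Least squares returns $\eta$ exactly, so $R^*$ is also the squared $L^2$ distance from least squares to the class of LSA networks.

The source of the floor can be seen in the leave-one-out formula
\begin{equation}\label{eq:loo}
\eta=\frac{\ip{\hat w_0}{\xq}}{1-\xq^\top A^{-1}\xq}.
\end{equation}
A network can approximate arbitrary functions of $G$, but given $G$ its prediction is linear in $\xq$. It therefore cannot apply the leverage correction in the denominator.

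\subsection{Optimal risk and the learned algorithm for long prompts}\label{sec:long}

Consider the predictor
\begin{equation}\label{eq:gcv}
\hat y^\circ=\frac{N-1}{N-d}\cdot\frac{c}{b^\top A^{-1}b}\cdot\ip{\hat w_0}{\xq}.
\end{equation}
The leverage in \eqref{eq:loo} is a sum of $d$ squares. The middle factor of \eqref{eq:gcv} corrects for one of them, and the first factor replaces the other $d-1$ by their typical size. Replacing a leverage by its average is the defining step of generalized cross-validation.

\begin{theorem}[Long prompts]\label{thm:long}
There is a constant $C$, depending only on $\kappa$, with the following property. If $d\ge2$ and $\eps:=\sqrt N/(N-d)\le1/C$, then
\[
(1-C\eps)\,\frac{2(d-1)\tr\Lambda}{N(N-d)}\;\le\;R^*\;\le\;R(\hat y^\circ)\;\le\;(1+C\eps)\,\frac{2(d-1)\tr\Lambda}{N(N-d)} .
\]
\end{theorem}

The theorem covers both fixed $d$ and the proportional regime $N/d\to\alpha>1$. In the latter, with $\Lambda=I_d$, the optimal risk tends to $2/(\alpha(\alpha-1))$. The theorem also determines what a well-trained network computes.

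\begin{corollary}[The learned algorithm]\label{cor:alg}
Let $d\ge2$ and $\eps\to0$, with $\kappa$ fixed. If LSA networks satisfy $R(\hat y)\le(1+o(1))R^*$, then $\E(\hat y-\hat y^\circ)^2=o(R^*)$.

This statement and Theorem~\ref{thm:long} remain true, with $\E\tr\Lambda$ in place of $\tr\Lambda$, if each prompt has its own random $\Lambda$, independent of $w$, with spectrum in $[1,\kappa]$.
\end{corollary}

A near-optimal network is thus much closer to \eqref{eq:gcv} than to least squares. Random covariances defeat a single layer \cite[Section 4.3]{ZFB24}, but for bounded spectra they cost deep networks nothing to leading order.

In fixed dimension, a few of the layers \eqref{eq:layer} already come close to the floor.

\begin{proposition}[Depth saturates]\label{prop:depth}
Fix $d$ and $\Lambda$, and let $N\to\infty$. Among single-head networks of width $d+1$, two layers attain risk $O(N^{-2})$ and three layers attain risk $(2(d+2)\tr\Lambda+o(1))/N^2$. With the mask, $L$ layers attain risk $O(N^{-L})$.
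\end{proposition}

These three results are proved in Appendix~\ref{app:long}.

\subsection{Prompts of length close to the dimension}\label{sec:crit}

As $N$ approaches $d$, the denominator of \eqref{eq:loo} stops concentrating and regularization becomes useful, even though the labels are noiseless. For $\delta\ge0$ and $t>0$ define
\begin{equation}\label{eq:Psi}
K_1(t)=\frac{\delta+\sqrt{\delta^2+4t}}2,\qquad
K_2(t)=K_1(t)+\frac t{\sqrt{\delta^2+4t}},\qquad
\Psi(\delta)=\E_{g\sim\mathsf N(0,1)}\frac{2g^2}{K_2(g^2)} .
\end{equation}
Since $K_2(t)\ge\max(\delta,\sqrt t)$, dominated convergence shows that $\Psi$ is continuous and that $\delta\Psi(\delta)\to2$ as $\delta\to\infty$. At $\delta=0$ we have $K_2(t)=\frac32\sqrt t$, so $\Psi(0)=\frac43\sqrt{2/\pi}$.

\begin{theorem}[Optimal risk for all $N\ge d$]\label{thm:all}
Let $\nu=\tr(\Lambda)\tr(\Lambda^{-1})/d$. As $N\to\infty$ with $\kappa$ fixed, uniformly over $2\le d\le N$ and over $\Lambda$,
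\[
R^*=(1+o(1))\,\frac{(d-1)\tr\Lambda}{N\sqrt\nu}\;\Psi\!\left(\frac{N-d}{\sqrt\nu}\right).
\]
In particular, if $\Lambda=I_d$ and $N=d$, then $R^*\sim\frac43\sqrt{2d/\pi}$.
\end{theorem}

The proof is in Appendix~\ref{app:all}. For comparison, when $\Lambda=I_d$, minimum-norm least squares with $d-j$ examples has risk $j$. At $N=d$, leaving one token unmasked therefore costs as much as discarding about $1.06\sqrt d$ examples.

\section{Proof ideas}

\subsection{Reduction to functions of the Gram matrix}

Let $\mathcal V$ be the linear space of square-integrable variables $\ip{v(G)}{\xq}$ with $v$ measurable.

\begin{lemma}\label{lem:class}
The predictions of LSA networks are exactly the variables $\ip{v(G)}\xq$ with $v$ polynomial, and they are dense in $\mathcal V$. Hence $R^*=\inf_{\hat y\in\mathcal V}R(\hat y)$.
\end{lemma}

\subsection{The posterior given the Gram matrix}

We whiten by $A$ and set
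\[
\omega=A^{1/2}w,\qquad u=A^{-1/2}\xq,\qquad \zeta=A^{-1/2}b=\omega-\eta u ,
\]
so that $\eta=\ip\omega u$. Given $G$, the vector $\omega$ lies on the hyperplane $\mathcal H=\{\omega:\ip\zeta\omega=c\}$, and
\[
\eta^2=Q(\omega):=|\omega|^2-c .
\]
Let $\hat\zeta=\zeta/|\zeta|$ and $P=I-\hat\zeta\hat\zeta^\top$. Then $P\omega=\eta Pu$.

\begin{lemma}\label{lem:post}
Let $d\ge2$. Almost surely $\min_{\mathcal H}Q>0$, and the conditional law of $\omega$ given $G$ has the density
\[
\pi(\omega)\propto Q(\omega)^{-(N-1)/2}\exp\big(-\tfrac12\omega^\top A^{-1}\omega\big),\qquad\omega\in\mathcal H .
\]
\end{lemma}

For $\hat y=\ip{v(G)}\xq$, the product $\eta\hat y=\ip{A^{1/2}v(G)}{\omega-\zeta}$ is, given $G$, an affine function $\ell(\omega)$. Therefore
\begin{equation}\label{eq:affine}
R(\hat y)=\E\big[(Q-\ell)^2/Q\big].
\end{equation}
In effect, the network has to approximate a quadratic by an affine function in $d-1$ dimensions.

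\subsection{A second-order lower bound and matching predictors}

Two integrations by parts remove every affine function and give the following inequality.

\begin{lemma}\label{lem:stein}
Let $M(\omega)=PM(\omega)P\succeq0$ be a smooth matrix field on $\mathcal H$, depending measurably on $G$. Suppose that $M$ and its first two derivatives have polynomial growth. Put $\phi=\pi^{-1}\sum_{i,j}\partial_i\partial_j(\pi M_{ij})$, in orthonormal coordinates on $\mathcal H$. If $\eta\phi\in L^2$, then
\[
\sqrt{R^*}\,\|\eta\phi\|_2\ge2\,\E\tr M .
\]
\end{lemma}

The bound is sharp when $\eta\phi$ is proportional to the error of some predictor in $\mathcal V$. For long prompts we take $M=QP$, and the predictor is $\hat y^\circ$. For $N-d=O(\sqrt d)$ we build $M$ from the square of the ridge smoother, with the ridge parameter $t\approx\eta^2/N$ tied to the unknown target. This value arises because the placeholder label acts like noise of total energy $\eta^2$. The matching predictor estimates $t$ from the residuals and then combines $\hat w_t$ with $\hat w_0$.

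\section{Conclusion and future work}

We determined the best risk that stacks of the layer of \cite{ZFB24} can achieve on noiseless linear regression with $N\ge d$. The risk stays positive because the placeholder label enters the Gram matrix, and no later layer can fully undo its effect. Masking the query removes the floor.

Several questions remain. We have not shown that gradient flow reaches near-optimal deep networks. Our sharp upper bounds allow any width, and we do not know whether single-head networks of width $d+1$ attain the same constants. The cases of $N<d$, noisy labels and positional encodings are also not treated here.

\appendix

\section{Proof of Theorem \ref{thm:floor}}\label{app:floor}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
If $Z_\ell=B_\ell(G)E$ for a matrix polynomial $B_\ell$, then $Z_\ell Z_\ell^\top=B_\ell GB_\ell^\top$, so $Z_{\ell+1}$ has the same form. The last column of $E$ is $(\xq,0)$. Hence the prediction is $\ip{v(G)}\xq$ with $v$ polynomial.

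Conversely, keep a copy of $E$ in the first $d+1$ rows and start all other rows at zero. Take a head whose value is row $i$ of $E$, whose key is row $j$ of $E$, and whose query is any current row $z$. It can write $G_{ij}z$ into an unused row. Repeating this yields any monomial in $G$ times any row of $X$, and the readout forms linear combinations.

For density, let $\ip{v(G)}\xq\in\mathcal V$. By dominated convergence we may assume that $v$ is bounded. Let $O$ be an independent Haar orthogonal $n\times n$ matrix, and let $\mu$ be the law of $EO$ weighted by $\|E\|_F^2$. We have
\[
\|E\|_F\le\|X\|_F(1+|w|)\le1+\|X\|_F^2+|w|^2,
\]
so $\mu$ has an exponential moment. By Lemma~\ref{lem:classical}(a), each coordinate of $v(EE^\top)$ is a limit of polynomials in $E$ in $L^2(\mu)$. Averaging over right rotations is a contraction of $L^2(\mu)$ that fixes $v(EE^\top)$. By Lemma~\ref{lem:classical}(b), the averaged polynomials are polynomials in $G$. Since $|\xq|\le\|E\|_F$, the corresponding predictions converge in $L^2$.
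\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
Condition on $A$. By Lemma~\ref{lem:gauss}(a), $\omega\sim\mathsf N(0,A)$ is independent of $u$, and $u$ has density proportional to $(1-|u|^2)^{(N-d-1)/2}$ on the unit ball.

Fix $\omega$ and consider the map $u\mapsto\zeta=\omega-\ip\omega uu$. Off $\{\eta=0\}$ it is two-to-one, with Jacobian $|\det(\eta I+u\omega^\top)|=2|\eta|^d$. With $c=\ip\zeta\omega$ we have $\eta^2=|\omega|^2-c$ and
\begin{equation}\label{eq:rss}
\eta^2(1-|u|^2)=\eta\ip\zeta u=c-|\zeta|^2=r_0 .
\end{equation}
The image of the map is $\{\zeta:c>|\zeta|^2\}$. On this set the joint density of $(\omega,\zeta)$ is proportional to
\[
e^{-\omega^\top A^{-1}\omega/2}\,(c-|\zeta|^2)^{(N-d-1)/2}\,(|\omega|^2-c)^{-(N-1)/2}.
\]
The matrix $G$ carries the same information as $(A,\zeta,c)$. Conditioning on $\zeta$, and then on the linear function $c$ of $\omega$, gives the stated density. Finally, $\min_{\mathcal H}Q=c^2/|\zeta|^2-c>0$.
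\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Let $\hat y\in\mathcal V$. On $\mathcal H$, the function $\eta(\eta-\hat y)=Q-\ell$ has Hessian $2I$. The density $\pi$ is smooth with Gaussian decay, so two integrations by parts give
\[
\E[\eta\phi\,(\eta-\hat y)\mid G]=2\,\E[\tr M\mid G].
\]
Take expectations and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $d\ge2$ and fix $G$. The affine functions form a finite-dimensional subspace of $L^2(\mathcal H,\pi/Q)$. This subspace does not contain $Q$, because $\pi>0$ and $\dim\mathcal H\ge1$. So the squared distance from $Q$ to it is positive for almost every $G$, and \eqref{eq:affine} gives $R^*>0$. If $d=1$, then $w=c/b$, so $\eta\in\mathcal V$ and $R^*=0$.

For masked networks, repeat the proof of Lemma~\ref{lem:class} with $G_0=E_0E_0^\top$, where $E_0$ consists of the first $N$ columns of $E$. No weight is needed in $\mu$, since $\xq$ is independent of $E_0$. For $N\ge d$ the vector $w=(A-\xq\xq^\top)^{-1}b$ is a function of $G_0$. Hence $\eta$ is an $L^2$ limit of masked predictions.
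\end{proof}

\section{Proof of Theorem \ref{thm:long} and its consequences}\label{app:long}

Multiplying $\Lambda$ by a constant multiplies $R^*$ and $R(\hat y^\circ)$ by that constant. In the proofs of Theorems~\ref{thm:long} and~\ref{thm:all} we therefore assume $\tr\Lambda=d$. Then $\kappa^{-1}I\preceq\Lambda\preceq\kappa I$, $\E\eta^2=d$ and $\|\eta\|_p=O(\sqrt d)$. Implied constants may depend on $\kappa$ and on the order $p$ of a moment.

In this section $\Delta\ge\eps^{-2}$ is large. We use only finitely many negative moments of chi-square and beta variables, so all of them are finite and of their natural order.

\paragraph{Step one: the risk of $\hat y^\circ$.}
Since $c\,\zeta/|\zeta|^2=\omega-P\omega=\omega-\eta Pu$, we have $\hat y^\circ=\frac{N-1}\Delta\,\eta\,(1-|Pu|^2)$. Hence
\begin{equation}\label{eq:Y}
\eta-\hat y^\circ=\frac{\eta Y}\Delta,\qquad Y:=(N-1)|Pu|^2-(d-1).
\end{equation}
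Let $\beta=\eta^2/|\omega|^2$, and define $\gamma$ by $|u|^2=\beta+(1-\beta)\gamma$. By Lemma~\ref{lem:gauss}(a), the variables $\beta$, $\gamma$ and $(A,w)$ are independent, with
\[
\beta\sim\mathrm{Beta}\big(\tfrac12,\tfrac N2\big),\qquad
\gamma\sim\mathrm{Beta}\big(\tfrac{d-1}2,\tfrac{\Delta+1}2\big).
\]
The pairs $(u,\zeta)$ and $(u,\omega)$ span parallelograms of equal area. This fact and the expansion of $|\omega-\eta u|^2$ give
\[
|\zeta|^2=|\omega|^2(1-\beta)(1-\beta+\beta\gamma),\qquad |Pu|^2=\frac\gamma{1-\beta+\beta\gamma}.
\]
It follows that
\begin{equation}\label{eq:geom}
|\zeta|\ge(1-\beta)|\omega|,\qquad 0\le|Pu|^2-\gamma\le\frac{\beta\gamma}{1-\beta},\qquad |u-Pu|^2\le\beta .
\end{equation}

We have $\E\gamma=(d-1)/N$, $\|\gamma\|_p=O(d/N)$ and $\|\beta/(1-\beta)\|_p=O(1/N)$. So $\eta Y$ differs from $(N-1)\eta(\gamma-\E\gamma)$ by $O(d^{3/2}/N)$ in $L^2$. Moreover, $\gamma$ is independent of $\eta^2$ and has variance $2(d-1)(\Delta+1)/(N^2(N+2))$. Using $\Delta^{-1/2}\le\eps$, we obtain
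\begin{equation}\label{eq:etaY}
\|\eta Y\|_2^2=\frac{2d(d-1)\Delta}N\,(1+O(\eps)).
\end{equation}
With \eqref{eq:Y} and Lemma~\ref{lem:class}, this proves the two upper bounds.

\paragraph{Step two: the test function.}
Take $M=QP$ in Lemma~\ref{lem:stein}, so that $\E\tr M=d(d-1)$. Let $a=A^{-1}\omega$. Computing the Laplacian of $Q^{-(N-3)/2}e^{-\omega^\top A^{-1}\omega/2}$ on $\mathcal H$, with $\nabla Q=2\eta Pu$, gives
\begin{equation}\label{eq:phi1}
\phi=(N-3)Y+2(N-3)\,\eta\ip{Pu}a+\eta^2\big(|Pa|^2-\tr(PA^{-1})\big).
\end{equation}
By \eqref{eq:etaY}, the first term contributes order $d\sqrt{N\Delta}$ to $\|\eta\phi\|_2$. We show that the other two contribute $O(\eps\,d\sqrt{N\Delta})$.

\paragraph{Step three: the remaining terms.}
By Lemma~\ref{lem:gauss}(b), $|a|^2=w^\top A^{-1}w$ is $w^\top\Lambda^{-1}w$ divided by an independent $\chi^2_{\Delta+2}$ variable. Thus $\||a|\|_p=O(\sqrt{d/\Delta})$. Since $u$ is independent of $a$, \eqref{eq:geom} and Lemma~\ref{lem:gauss}(c) give
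\[
\|\ip ua\|_p+\|\ip{Pu}a\|_p=O\big(\sqrt{d/(N\Delta)}\big).
\]
The second term of \eqref{eq:phi1} therefore contributes $O(d\sqrt{N\Delta}\cdot\sqrt d/\Delta)$, as required.

For the third term, write
\[
|Pa|^2-\tr(PA^{-1})=\big(|a|^2-\tr A^{-1}\big)+\hat\zeta^\top A^{-1}\hat\zeta-\ip{\hat\zeta}a^2 .
\]
The same chi-square representation gives
\[
\Big\||a|^2-\frac{\tr\Lambda^{-1}}\Delta\Big\|_4=O\Big(\frac d\Delta\big(d^{-1/2}+\Delta^{-1/2}\big)\Big)=O\Big(\frac{\sqrt{dN}}{\Delta^{3/2}}\Big).
\]
Given $A$, the variable $|a|^2$ has mean $\tr A^{-1}$ and variance $2\|A^{-1}\|_F^2$. By Jensen's inequality, the same $L^4$ bound therefore holds for $|a|^2-\tr A^{-1}$ and for $\hat\zeta^\top A^{-1}\hat\zeta\le\|A^{-1}\|_F$.

Next, $\ip\zeta a=|w|^2-\eta\ip ua$ and $|\eta|\le|\omega|$. So \eqref{eq:geom} gives
\[
|\ip{\hat\zeta}a|\le\frac{|w|^2/|\omega|+|\ip ua|}{1-\beta}.
\]
This is $O(\sqrt{d/N})$ in $L^8$, because $|\omega|^2$ is $w^\top\Lambda w$ times an independent $\chi^2_n$ variable. Altogether, the third term of \eqref{eq:phi1} contributes
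\[
O\Big(d^{3/2}\Big(\frac{\sqrt{dN}}{\Delta^{3/2}}+\frac dN\Big)\Big)
=O\Big(d\sqrt{N\Delta}\,\Big(\frac d{\Delta^2}+\frac1{\sqrt\Delta}\Big)\Big)=O(\eps\,d\sqrt{N\Delta}).
\]
Hence $\|\eta\phi\|_2^2=2d(d-1)N\Delta\,(1+O(\eps))$. Lemma~\ref{lem:stein} now gives $R^*\ge\frac{2d(d-1)}{N\Delta}(1-O(\eps))$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
The midpoint of $\hat y$ and $\hat y^\circ$ lies in $\mathcal V$. By the parallelogram law and Theorem~\ref{thm:long},
\[
\E(\hat y-\hat y^\circ)^2\le2R(\hat y)+2R(\hat y^\circ)-4R^*=o(R^*).
\]
For random $\Lambda$, the lower bound holds for each network conditionally on $\Lambda$. The predictor $\hat y^\circ$ does not involve $\Lambda$, so its risk bound can also be averaged. Lemma~\ref{lem:class} still applies, because $\|E\|_F$ retains an exponential moment.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
We use the gradient descent construction of \cite{vO23,ACDS23}. In every layer take $W^{PV}=\diag(0_{d\times d},1)$ and $W^{KQ}=-\diag(\Lambda^{-1},0)$. After $\ell$ layers the label row is $(y-X^\top v_\ell)^\top$, where $v_0=0$ and $v_{\ell+1}=v_\ell+\Lambda^{-1}(b-Av_\ell)/N$. Thus
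\[
w-v_{\ell+1}=(I-\Lambda^{-1}A/N)(w-v_\ell)+\eta\Lambda^{-1}\xq/N .
\]
The matrix $I-\Lambda^{-1}A/N$ is $O(N^{-1/2})$ in every $L^p$, so $\ip{v_2}\xq$ has risk $O(N^{-2})$. With the mask, $A$ becomes $A-\xq\xq^\top$ and the last term disappears. The risk after $L$ layers is then $O(N^{-L})$.

For three unmasked layers, read out $\hat y=(1+\frac{d+2}N)\ip{v_3}\xq$. Then
\[
\eta-\hat y=\frac\eta N\big(\xq^\top\Lambda^{-1}\xq-d-2\big)+O(N^{-3/2})\quad\text{in }L^2 .
\]
Under the probability weight $\eta^2/\tr\Lambda$, the variable $\xq^\top\Lambda^{-1}\xq$ is $\chi^2_{d+2}$, whose variance is $2(d+2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

With $\tr\Lambda=d$ we have $\nu=\tr\Lambda^{-1}\in[d,\kappa d]$. It suffices to treat sequences along which $N\to\infty$ and $\Delta/\sqrt\nu\to\delta\in[0,\infty]$. If $\delta=\infty$, then $\eps\to0$, and the claim follows from Theorem~\ref{thm:long} and $\delta\Psi(\delta)\to2$. So let $\delta<\infty$. Then $d\to\infty$ and $n=d+O(\sqrt d)$, and we must prove
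\begin{equation}\label{eq:goal}
\frac{\sqrt\nu}d\,R^*\to\Psi(\delta).
\end{equation}

We write $U=O_*(a_d)$ if $\limsup\|U\|_p/a_d<\infty$ for every fixed $p$. An event is \emph{negligible} if its probability decays faster than every power of $d$. The letter $\mathcal I$ denotes a compact interval in $(0,\infty)$, on which constants may depend.

Put $g=\eta/|\xq|$. It is standard normal and independent of $X$. We have $|\xq|^2/n=1+O_*(d^{-1/2})$ and $1/|\xq|=O_*(d^{-1/2})$. In particular, $\eta^2/n-g^2\to0$ in probability.

\subsection{Spectral estimates}

For $t>0$ let
\[
H=A(A+tI)^{-1},\qquad J=I-H,\qquad k_1(t)=n-\tr H,\qquad k_2(t)=n-\tr H^2 .
\]
Then $JA=tH$, $\partial_tJ=JH/t$ and $k_2=k_1+tk_1'$. Also $2k_1-k_2=n-d+\tr J^2$, so
\[
1\le2k_1-k_2\le k_1\le k_2\le n .
\]

\begin{lemma}\label{lem:spec}
For $j=1,2$ and every $\theta>0$, the event $\sup_{\mathcal I}|k_j/\sqrt\nu-K_j|>\theta$ is negligible. Consequently, uniformly on $\mathcal I$, each of $k_1$, $k_2$ and $2k_1-k_2$ is $O_*(\sqrt d)$ and has reciprocal $O_*(d^{-1/2})$.
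\end{lemma}

\begin{proof}
We use the standard resolvent method. We may assume that $\Lambda=\diag(\lambda_i)$, so that row $i$ of $X$ is $\sqrt{\lambda_i}z_i^\top$ with $z_i\sim\mathsf N(0,I_n)$. Fix $t$. Let $X_{-i}$ be $X$ without row $i$, and let $J^{(i)}=t(X_{-i}^\top X_{-i}+tI_n)^{-1}$. The Schur complement formula gives
\[
k_1=\Delta+1+\sum_{i=1}^d\frac t{t+\lambda_i\,z_i^\top J^{(i)}z_i}.
\]
We have $0\preceq J^{(i)}\preceq I$, and $|\tr J^{(i)}-k_1|\le1$ by interlacing. By Lemma~\ref{lem:gauss}(d), outside a negligible event,
\[
z_i^\top J^{(i)}z_i=k_1+O\big(\sqrt{k_1}\log d+\log^2d\big)\quad\text{for all }i .
\]
If $k_1\le d^{1/4}$, the sum above would be of order at least $d^{3/4}$, a contradiction. So $k_1>d^{1/4}$, and then $k_1=\Delta+1+(1+o(1))\,t\nu/k_1$. Solving this equation gives $k_1/\sqrt\nu=K_1(t)+o(1)$.

The function $k_1$ is increasing and concave. Closeness on a fine finite grid therefore implies uniform closeness on $\mathcal I$, both of the function and of its derivative. Since $K_2=K_1+tK_1'$, the claim for $k_2$ follows. The last assertion uses $2K_1-K_2\ge\sqrt t/2$, together with the deterministic bounds above on the negligible event.
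\end{proof}

\subsection{The fluctuation behind both bounds}

Let $D_t=\omega-H\zeta=J\omega+\eta Hu$ be the whitened error of the ridge estimate, and set
\[
F_t=|D_t|^2-t\tr(JH)-\frac{\eta^2}n\tr H^2 .
\]

\begin{lemma}\label{lem:F}
\emph{(a)} $\sup_{t\in\mathcal I}(|F_t|+|\partial_tF_t|)=O_*(d^{1/4})$.

\emph{(b)} Let $f$ be bounded, measurable and zero outside $\mathcal I$. Let $T$ and $\Xi$ be random variables such that $\Xi=O_*(1)$ and $\Xi=0$ unless $T\in\mathcal I$. If $T-g^2\to0$ and $\Xi-f(g^2)\to0$ in probability, then
\[
\nu^{-1/2}\,\E[\Xi F_T^2]\to2\,\E\big[f(g^2)\,g^4K_2(g^2)\big].
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gauss}(a), we may regard $u$ as the first $d$ coordinates of a uniform unit vector $e\in\R^n$ independent of $(A,w)$. Let $B=\diag(I_d-H^2,I_{n-d})$, so that $0\preceq B\preceq I$ and $\tr B=k_2$. Then $F_t=F^{(0)}+\eta F^{(1)}+\eta^2F^{(2)}$, where
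\[
F^{(0)}=t\big(w^\top JHw-\tr(JH)\big),\qquad
F^{(1)}=2\sqrt t\,u^\top J^{1/2}H^{3/2}w,\qquad
F^{(2)}=\frac{\tr B}n-e^\top Be .
\]
The three matrices here, and their first two derivatives in $t$, have Frobenius norm $O(\sqrt{k_2})$. By Lemmas~\ref{lem:gauss}(c) and~\ref{lem:spec}, each $n^{j/2}F^{(j)}$ and its first two derivatives are $O_*(d^{1/4})$, with constants uniform in $t\in\mathcal I$. The inequality $\sup_{\mathcal I}|h|\le|\mathcal I|^{-1}\int_{\mathcal I}|h|+\int_{\mathcal I}|h'|$ moves the supremum inside the moments. This proves (a).

For (b), apply (a) on a slightly larger interval. It shows that $\nu^{-1/2}(\Xi F_T^2-f(g^2)F_{g^2}^2)$ is $O_*(1)$ and tends to zero in probability. We may therefore take $T=g^2$ and $\Xi=f(g^2)$.

Let $g'$ be a new standard normal variable, and put $w'=w+(g'-g)\xq/|\xq|$. Then $w'\sim\mathsf N(0,I_d)$, and $w',g,A,e$ are independent. Uniformly on $\mathcal I$,
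\[
|JA^{1/2}(w'-w)|=\frac{t\,|g'-g|\,|Hu|}{|\xq|}=O_*(d^{-1/2}),\qquad |D_t|\le\sqrt t\,|w|+|\eta|=O_*(\sqrt d).
\]
So replacing $w$ by $w'$ in $F^{(0)}$ and $F^{(1)}$ changes $F_t$ by $O_*(1)$. Replacing the coefficient $\eta$ by $g\sqrt n$ then changes it by $O_*(d^{-1/4})$.

After these replacements, condition on $(A,g)$ and take $t=g^2$. The three terms are centered and uncorrelated. By Lemma~\ref{lem:gauss}(c), their variances sum to
\[
2t^2\Big(\tr(J^2H^2)+2\tr(JH^3)+\tr B^2\Big)+O(k_2^2/n)=2t^2k_2+O(k_2^2/n).
\]
The equality uses $J^2H^2+2JH^3+(I-H^2)^2=I-H^2$. Lemma~\ref{lem:spec} completes the proof.
\end{proof}

\subsection{Upper bound}

\paragraph{Step one: a family of predictors.}
Let $S_t=r_t-t\tr(JH)$, which is a function of $G$, and define
\[
\hat y_t=\frac n{k_2(t)}\Big\langle2\hat w_t-\frac{S_t}{r_0}\hat w_0,\ \xq\Big\rangle .
\]
Expanding $|\omega-H\zeta|^2$ gives $|D_t|^2=\eta^2-2\eta\ip{\hat w_t}\xq+r_t$. Hence
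\begin{equation}\label{eq:FS}
F_t=\frac{k_2}n\eta^2-2\eta\ip{\hat w_t}\xq+S_t .
\end{equation}
By \eqref{eq:rss}, $\ip{\hat w_0}\xq/r_0=1/\eta$. We obtain the exact identity
\begin{equation}\label{eq:exact}
\eta-\hat y_t=\frac{nF_t}{k_2(t)\,\eta}.
\end{equation}

\paragraph{Step two: a default predictor and an estimate of $t$.}
At $t=1$, Lemma~\ref{lem:gauss}(c), applied as in the proof of Lemma~\ref{lem:F}, gives
\[
\frac{k_1}n\eta-\ip{\hat w_1}\xq=\ip u{J\omega}+\eta\Big(u^\top Hu-\frac{\tr H}n\Big)=O_*(d^{-1/4}).
\]
So the predictor $\bar y=\frac n{k_1(1)}\ip{\hat w_1}\xq$ has error $O_*(d^{1/4})$. Substituting the same estimate into \eqref{eq:FS} shows that
\[
T:=\frac{S_1}{2k_1(1)-k_2(1)}=\frac{\eta^2}n+O_*(d^{-1/4}).
\]

\paragraph{Step three: the risk.}
The event $\mathcal E=\{T\in\mathcal I,\ r_0\ge1/d\}$ is determined by $G$. We predict $\hat y_T$ on $\mathcal E$ and $\bar y$ off $\mathcal E$. Since $r_0=\eta^2(1-|u|^2)\ge\eta^2e_n^2$, we have $\PP(r_0<1/d)\to0$. Hence $\one_{\mathcal E}-\one_{\mathcal I}(g^2)\to0$ in probability.

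On $\mathcal E$ we always have $\eta^2\ge r_0\ge1/d$. By step two and Markov's inequality, we also have $\eta^2/n\ge\frac12\min\mathcal I$ on $\mathcal E$, outside a negligible event. Thus $\one_{\mathcal E}\,n/\eta^2=O_*(1)$. Apply Lemma~\ref{lem:F}(b) with
\[
\Xi=\frac{\one_{\mathcal E}\,n^2\nu}{d\,k_2(T)^2\eta^2},\qquad f(t)=\frac{\one_{\mathcal I}(t)}{tK_2(t)^2}.
\]
By \eqref{eq:exact} on $\mathcal E$, the Cauchy--Schwarz inequality off $\mathcal E$, and Lemma~\ref{lem:class},
\[
\limsup\frac{\sqrt\nu}d\,R^*\le\E\Big[\frac{2g^2}{K_2(g^2)}\one_{\mathcal I}(g^2)\Big]+C\,\PP(g^2\notin\mathcal I)^{1/2}.
\]
The constant $C$ comes from $\bar y$ and does not depend on $\mathcal I$. Letting $\mathcal I$ increase to $(0,\infty)$ gives the upper bound in \eqref{eq:goal}.

\subsection{Lower bound}

\paragraph{Step one: the test function.}
Let $\mathcal G=\{\tr A^{-1}\le d^2\}$. By Lemma~\ref{lem:gauss}(b), each $(A^{-1})_{ii}$ is stochastically dominated by $\kappa/\chi^2_2$. So $\E\min(\tr A^{-1},d^2)=O(d\log d)$, and $\PP(\mathcal G)\to1$.

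Fix a smooth $\psi\ge0$ supported in $\mathcal I$. In Lemma~\ref{lem:stein} take
\[
M=\one_{\mathcal G}\,PB(t)P,\qquad B(t)=\psi(t)\,t^2H^2,\qquad t=\frac{Q(\omega)}{N-1},
\]
where $H$ is evaluated at the same $t$. Then $\phi$ vanishes off $\mathcal G\cap\{t\in\mathcal I\}$, and all estimates below are made on that event.

Put $q=P\omega$ and $s_0=A^{-1}\omega+\eta u/t$. On $\mathcal H$ we have $\nabla t=2q/(N-1)$, and $s:=-\nabla\log\pi$ equals $Ps_0$. Note that $tHs_0=D_t$ and $A^{-1}+I/t=(tH)^{-1}$. The product rule gives
\begin{equation}\label{eq:phi2}
\begin{aligned}
\phi={}&s^\top Bs-\tr\big(PBP(tH)^{-1}\big)\\
&+\frac{2\,q^\top Bq}{(N-1)t^2}-\frac{4\,s^\top B'q}{N-1}+\frac{2\tr(PB')}{N-1}+\frac{4\,q^\top B''q}{(N-1)^2}.
\end{aligned}
\end{equation}

\paragraph{Step two: removing the projection.}
By \eqref{eq:geom} and Lemma~\ref{lem:gauss}(b), $1/|\zeta|=O_*(1/d)$. On $\mathcal G$, Lemma~\ref{lem:gauss}(c) gives $\ip u{A^{-1}\omega}=O_*(\sqrt d)$ and $u^\top A^{-1}u=O_*(d)$. Also $|J\omega|\le\sqrt t\,|w|$. Therefore
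\begin{align*}
\ip{s_0}\zeta&=|w|^2-\eta\ip u{A^{-1}\omega}+\eta^2(1-|u|^2)/t=O_*(d),\\
\ip{D_t}{H\zeta}&=t|Hw|^2+\eta\big(\eta-\ip{(I+H)u}{J\omega}\big)-\eta\ip{D_t}{Hu}=O_*(d),\\
\zeta^\top A^{-1}\zeta&\le2|w|^2+2\eta^2\,u^\top A^{-1}u=O_*(d^2).
\end{align*}
So $\ip{s_0}{\hat\zeta}$, $\ip{D_t}{H\hat\zeta}$ and $\hat\zeta^\top(tH)^{-1}\hat\zeta$ are all $O_*(1)$. Since $tHs=D_t-t\ip{s_0}{\hat\zeta}H\hat\zeta$, we get
\[
s^\top Bs=\psi(t)|D_t|^2+O_*(1),\qquad |Hs|=O_*(\sqrt d).
\]
Expanding $P=I-\hat\zeta\hat\zeta^\top$ and using $B(tH)^{-1}=\psi(t)\,tH$, we also get
\[
\tr\big(PBP(tH)^{-1}\big)=\psi(t)\,t\tr H+O_*(1).
\]

The matrices $B$, $B'$, $B''$ and $H^{-1}B'$ have bounded operator norm, and $|q|^2\le\eta^2=O(d)$. So the second line of \eqref{eq:phi2} is $O_*(1)$. Finally, $\tr H=\tr(JH)+\tr H^2$ and $t-\eta^2/n=O(1/d)$. We conclude that
\[
\phi=\one_{\mathcal G}\,\psi(t)F_t+O_*(1).
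\]

\paragraph{Step three: optimizing $\psi$.}
Apply Lemma~\ref{lem:F}(b) with $T=t$ and $\Xi=\one_{\mathcal G}\,\psi(t)^2\eta^2/d$. It gives
\[
\frac{\|\eta\phi\|_2^2}{d\sqrt\nu}\to2\,\E\big[\psi(g^2)^2g^6K_2(g^2)\big].
\]
Since $\tr(PH^2)=n-k_2+O(1)$, we have $\E\tr M/d\to\E[\psi(g^2)g^4]$. Choose $\psi(t)=\chi(t)/(tK_2(t))$, where $\chi$ is a nonzero smooth cutoff with $0\le\chi\le1$. Lemma~\ref{lem:stein} yields
\[
\liminf\frac{\sqrt\nu}d\,R^*\ge\frac{2\big(\E[\chi(g^2)\,g^2/K_2(g^2)]\big)^2}{\E[\chi(g^2)^2g^2/K_2(g^2)]} .
\]
As $\chi$ increases to $1$ on $(0,\infty)$, the right side tends to $\Psi(\delta)$. This proves \eqref{eq:goal} and Theorem~\ref{thm:all}. \qed

\section{Technical lemmas}

\begin{lemma}\label{lem:classical}
\emph{(a) \cite{DX14}} If $\mu$ is a finite measure on $\R^m$ with $\int e^{\theta|z|}d\mu<\infty$ for some $\theta>0$, then polynomials are dense in $L^2(\mu)$.

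\emph{(b) \cite{Wey39}} If a polynomial satisfies $f(EO)=f(E)$ for all orthogonal $O$, then it is a polynomial in the entries of $EE^\top$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $e$ be uniform on the unit sphere of $\R^n$.

\emph{(a)} The variables $A$, $u$ and $w$ are independent, and $u$ is distributed as the first $d$ coordinates of $e$.

\emph{(b)} For fixed $v\ne0$, we have $v^\top Av/v^\top\Lambda v\sim\chi^2_n$ and $v^\top\Lambda^{-1}v/v^\top A^{-1}v\sim\chi^2_{n-d+1}$.

\emph{(c)} For a fixed vector $v$ and a fixed symmetric matrix $B$ of the appropriate size, the variables
\[
\ip uv,\qquad w^\top Bw-\tr B,\qquad u^\top Bw,\qquad e^\top Be-\frac{\tr B}n
\]
are centered, with respective variances
\[
\frac{|v|^2}n,\qquad2\|B\|_F^2,\qquad\frac{\|B\|_F^2}n,\qquad\frac{2\big(\|B\|_F^2-(\tr B)^2/n\big)}{n(n+2)} .
\]
The $L^p$ norm of each is at most $C_p$ times its $L^2$ norm.

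\emph{(d)} If $z$ is standard Gaussian, $0\preceq B\preceq I$ and $x>0$, then
\[
\PP\big(|z^\top Bz-\tr B|>2\sqrt{x\tr B}+2x\big)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
The law of $X$ is invariant under right rotations. So, given $A$, the matrix $A^{-1/2}X$ is distributed as the first $d$ rows of a Haar orthogonal matrix. This gives (a). Part (b) is in \cite[Section 3.2]{Mui82}. For (c), write $e=z/|z|$ with $z$ standard Gaussian. Then use the independence of $e$ and $|z|$, and the equivalence of moments for Gaussian polynomials of degree at most two \cite{Jan97}. Part (d) follows from \cite[Lemma 1]{LM00}.
\end{proof}

\end{document}
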